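# The Price of Choosing an Initialization: Sharp Generalization Rates for k-Means Routing in Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Task similarity aware MAML clusters adapted parameters by $k$-means and routes each new task to the nearest of $m$ initializations. The same $K$ samples choose the initialization and then adapt it. We ask what this reuse costs. For arbitrary initializations, and even for fixed points of Lloyd's algorithm, the worst-case generalization gap has the familiar order $\sqrt{\log m/K}$. We prove that for $k$-means optimal initializations it is $\Theta(\min\{m/K,\,1/\sqrt K\})$ whenever $m$ is at most polynomial in $K$. The constants do not depend on the dimension, and no cluster structure is assumed. Polynomial growth of $m$ is exactly the range in which the gap stays $O(1/\sqrt K)$. The main tool is a geometric theorem: at a typical point, the nearly tied codewords of a near-optimal quantizer have small metric entropy.

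## 1 INTRODUCTION

Model-agnostic meta-learning (MAML) [Finn et al., 2017] learns one initialization and adapts it to each task by a few gradient steps. Zhou et al. [2021] showed that a fixed number of steps on $K$ samples has generalization gap $O(1/K)$. They then proposed TSA-MAML, which keeps $m$ initializations, obtained in the first place by running $k$-means on MAML-adapted parameters. A new task is adapted from the MAML initialization, routed to the initialization nearest to the result, and adapted again from there.

Their analysis treats the chosen initialization as a function of the task. In the algorithm it is a discontinuous function of the task's training samples, so one sample can move it by a constant. This raises a question: *how much can a task overfit by choosing its own initialization, and does it matter that the candidates come from $k$-means?* A union bound suggests $\sqrt{\log m/K}$. Since $k$-means sees only the adapted parameters, there is no evident reason for it to do better.

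**Contributions.** Our first contribution is to show that it does, and to determine by how much.

| Initializations | Range of $m$ | Order of the worst-case gap |
|---|---|---|
| Arbitrary, or Lloyd fixed point | $m\le e^K$ | $\sqrt{\log m/K}$ |
| $k$-means optimal | $m\le\sqrt K$ | $m/K$ |
| $k$-means optimal | $\sqrt K\le m\le K^{O(1)}$ | $1/\sqrt K$ |
| $k$-means optimal | $m=K^a$, $1\le a\le\log K$ | between $\sqrt{a/K}$ and $\sqrt{a\log(2a)/K}$ |

Thus the price grows linearly up to $\sqrt K$ initializations. Beyond that, polynomially many more change it only by a constant factor.

Our second contribution is the geometric fact behind this plateau. Suppose a quantizer is within $\sigma$ of optimal and has $\sigma^{-O(1)}$ codewords. Then, at most points, the codewords within $\sigma$ of being nearest have the packing numbers of a set of bounded dimension.

## 2 RELATED WORK

The $O(1/K)$ rate for one initialization comes from algorithmic stability [Bousquet and Elisseeff, 2002, Hardt et al., 2016]. Denevi et al. [2020] analyze initializations that depend on side information. They require it to be independent of the training set given the task, and suggest sample splitting otherwise. Mansour et al. [2020] let each client choose among cluster models with its own data. Their bound is uniform over the models and contains the term $\sqrt{\log m/K}$ in our notation. We show that this order is tight for general initializations and can be beaten for those produced by optimal $k$-means.

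In quantization theory, the cell boundaries of an optimal quantizer have probability zero [Graf and Luschgy, 2000, Theorem 4.2]. The closest quantitative result is due to Levrard [2018, Proposition 4 and Corollary 1], who shows that the mass within distance $t$ of the boundaries is at most linear in $t$, with a factor proportional to $m$. Our Theorem 2(a) rests on the same principle. Such bounds give nothing useful here once $m\gg\sqrt K$, because then almost every task can lie near a boundary. The plateau requires control of how many well-separated codewords compete there. We know of no earlier result of this kind.

Our proof uses the link between hypercontractivity, small-set expansion and large eigenvalues [Arora et al., 2010, Barak et al., 2012]. The lower bounds borrow the Beta prior from fingerprinting arguments [Steinke and Ullman, 2017] and the clique structure of bilinear forms graphs [Brouwer et al., 1989].

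## 3 THEORETICAL ANALYSIS OF ROUTING

We first formalize the routing step and then bound its generalization gap.

### 3.1 FORMULATION OF ROUTING

A task $T\sim\mathcal T$ is a distribution over samples $z$, and $D\sim T^K$ is its training set. Write $\mathcal L$ and $\mathcal L_D$ for its population and empirical risks. As in Zhou et al. [2021], the loss $\ell(\theta,z)$ is Lipschitz and smooth in $\theta\in\mathbb R^d$, and need not be convex. We rescale so that both constants equal one.

Fix a learning rate $\alpha\in(0,1]$, a step number $q\ge1$ and a base initialization $\theta^*$. Throughout, $m,K\ge2$. The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $\alpha$ and $q$.

Let $\Phi_D(\theta)=\theta-\alpha\nabla\mathcal L_D(\theta)$. The first adaptation gives $U=\Phi_D^q(\theta^*)$, which lies in the ball of radius $\alpha q$ around $\theta^*$. A *codebook* $\mathcal C=(c_1,\dots,c_m)$ is a list of points in this ball. Let $c(u)$ be the codeword nearest to $u$, with ties broken by a fixed rule. The output and its gap are
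$$\theta_T^q=\Phi_D^q(c(U)),\qquad \mathsf{Gap}(\mathcal C)=\mathbb E_T\mathbb E_D\big[\mathcal L(\theta_T^q)-\mathcal L_D(\theta_T^q)\big].$$
If $\theta_T^*$ minimizes $\mathcal L$, the excess risk equals $\mathsf{Gap}(\mathcal C)+\mathbb E[\mathcal L_D(\theta_T^q)-\mathcal L(\theta_T^*)]$. So the gap replaces the $O(1/K)$ term in inequality (a) of Zhou et al. [2021, Theorem 1].

**Definition 1** (Optimal codebooks). *The distortion of $\mathcal C$ for a random vector $X$ is $\mathbb E\min_j\|X-c_j\|^2$. The codebook is $\xi$-optimal for $X$ if no list of $m$ points has distortion smaller by more than $\xi$, and optimal if this holds with $\xi=0$. It is a Lloyd fixed point if each $c_j$ is the mean of $X$ on the cell of $c_j$. By default $X=U$, with both $T$ and $D$ random.*

Projecting codewords onto a ball containing $X$ never increases distortion, so confining them to the ball loses nothing.

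### 3.2 GENERALIZATION ANALYSIS

We begin with the baseline. Upper bounds are proved in Appendix B and lower bounds in Appendix C.

**Theorem 1. (General Codebooks)** *Every codebook satisfies $|\mathsf{Gap}(\mathcal C)|\lesssim\min\{1,\sqrt{\log m/K}\}$. For all $m$ and $K$, there is an instance with a Lloyd fixed point whose gap has this order.*

Hence being a set of cluster means offers no protection. Near-minimal distortion does. Put
$$a=\max\{1,\ \log m/\log K\}.$$

**Theorem 2. ($k$-Means Codebooks)** *Let $\mathcal C$ be $\xi$-optimal and let $r=\min\{m,d\}$.*

*(a) We have $|\mathsf{Gap}(\mathcal C)|\lesssim r/K+\sqrt{r\xi}$.*

*(b) If $\xi\le K^{-1/4}$, then $|\mathsf{Gap}(\mathcal C)|\lesssim\sqrt{a\log(2a)/K}$.*

Part (a) restores the rate $1/K$ for a bounded number of optimal initializations. Part (b) is the main result. Up to the factor $\log(2a)$, it replaces $\log m$ by the logarithm of $m$ *to base $K$*. It also tolerates an optimization error much larger than $1/\sqrt K$.

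**Theorem 3. (Lower Bound)** *For all $m$ and $K$, there is an instance in which $\theta^*$ minimizes the one-step MAML objective and every optimal codebook satisfies*
$$\mathsf{Gap}(\mathcal C)\gtrsim\min\Big\{\frac mK,\ \sqrt{\frac{\min\{a,\log K\}}{K}}\Big\}.$$
*The lower bound $\min\{m/K,1/\sqrt K\}$ already holds for linear losses.*

Let $\Gamma(m,K)$ be the supremum of $|\mathsf{Gap}(\mathcal C)|$ over all dimensions, instances and optimal codebooks. Theorems 2 and 3 answer our question.

**Corollary 1.** *For every fixed $a_0$ and all $m\le K^{a_0}$,*
$$\Gamma(m,K)=\Theta\big(\min\{m/K,\ 1/\sqrt K\}\big),$$
*with constants depending only on $\alpha,q,a_0$. As $K\to\infty$ with $m=m(K)$, the quantity $\sqrt K\,\Gamma(m,K)$ is bounded if and only if $m=K^{O(1)}$.*

## 4 NEAR TIES OF OPTIMAL QUANTIZERS

Here we state the geometric result behind Theorem 2(b).

### 4.1 ENTROPY BOUND

Within one task, $U$ fluctuates by $O(1/\sqrt K)$. So the samples typically choose only among codewords that are nearly tied at $\mathbb E[U\mid T]$. For $\sigma>0$, define
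$$A(x)=\big\{j:\ \|x-c_j\|^2\le\min_i\|x-c_i\|^2+\sigma\big\}.$$
For an index set $A$, let $\mathcal N(A,\delta)$ be the largest number of codewords indexed by $A$ whose pairwise distances are at least $\delta$.

**Theorem 4. (Entropy of Near Ties)** *Let $X$ and $c_1,\dots,c_m$ lie in the unit ball of $\mathbb R^d$. Suppose $\mathcal C$ is $\sigma$-optimal for $X$, where $0<\sigma<1$, and let $a\ge1$ be any number with $m\le\sigma^{-a}$. Then for each $\delta\in(0,2]$, with probability at least $1-24\sigma^{1/8}$,*
$$\mathcal N(A(X),\delta)\le4\,(32/\delta)^{512\,a\log(32a)}.$$

The proof is in Appendix A. Exponential growth in $a$ is necessary, as shown at the end of Appendix C.

### 4.2 PROOF IDEA AND DISCUSSION

**Proof idea.** If $c_j$ is one of several near ties at $X$, the residual $X-c_j$ is typically almost orthogonal to any direction chosen from $j$ alone. Otherwise, moving the codewords would reduce the distortion. Thus all near ties have almost the same projection onto any fixed low-dimensional subspace.

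Now consider the random walk that jumps between codewords tied at a common point. If ties are numerous, we can reweight the walk to be hypercontractive while keeping both the ties and the orthogonality. It then has few large eigenvalues, which forces its codewords close to a low-dimensional subspace. Tied codewords must therefore nearly coincide, a contradiction.

**Discussion.** TSA-MAML continues to train its initializations after $k$-means. Theorem 2 covers the $k$-means stage, and any later stage whose distortion remains near optimal. Otherwise we guarantee only Theorem 1. The constants are not optimized, so the plateau is a statement about rates and gives no numerical improvement at five shots.

## 5 CONCLUSION

We determined the worst-case cost of routing and adapting with the same samples, for any polynomial number of $k$-means optimal initializations. It is smaller than the usual cost of model selection, and the improvement fails for general Lloyd fixed points. For superpolynomial $m$ our bounds do not match: they differ by $\sqrt{\log(2a)}$ when $a\le\log K$, and the lower bound stops growing after that.

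## A PROOF OF THEOREM 4

Put $\omega=\sigma^{1/8}$, $\tau=\delta/32$, $b=\log(1/\sigma)$ and $l=\log(1/\tau)$. Let $\Lambda=512\,l\,a\log(32a)$ and $n=\lceil4e^\Lambda\rceil$.

If $\log m\le\Lambda$, there is nothing to prove. Otherwise $b>512\,l\log(32a)$, because $\log m\le ab$. Set $t=\lfloor b/(128l)\rfloor\ge b/(256l)$ and $\gamma=\log(32a)/t<1/2$. Then
$$n\ge4m^{2\gamma},\qquad \tau^{-4t}m^{(1-\gamma)^t}\omega\le e^{b/32}e^{b/32}e^{-b/8}\le\tau.\tag{1}$$
Suppose, for a contradiction, that the event $E=\{\mathcal N(A(X),\delta)\ge n\}$ has probability at least $24\omega$.

**Step 1: perturbing the codewords.** Let $\|h_j\|\le1$ for all $j$. For $j\in A(X)$,
$$\|X-c_j-\sqrt\sigma h_j\|^2\le\min_i\|X-c_i\|^2+2\sigma-2\sqrt\sigma\langle X-c_j,h_j\rangle.$$
Comparing $\mathcal C$ with $(c_j+\sqrt\sigma h_j)_j$ therefore gives
$$\mathbb E\max_{j\in A(X)}\langle X-c_j,h_j\rangle\le\tfrac32\sqrt\sigma.$$
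Replace $h_j$ by $s_jh_j$ with independent uniform signs $s_j$. For real numbers $y_j$, the quantity $\mathbb E_s\max_{j\in A}s_jy_j$ is nonnegative. When $|A|\ge2$ it is at least $\frac12\max_A|y_j|$, since $\mathbb E\max(s_1y_1,s_2y_2)=\frac12\max(|y_1|,|y_2|)$. Hence
$$\mathbb E\Big[\max_{j\in A(X)}|\langle X-c_j,h_j\rangle|\ \Big|\ E\Big]\le\frac{3\sqrt\sigma}{24\omega}=\frac{\omega^3}8.\tag{2}$$

From now on, $\mathbb P$ and $\mathbb E$ are conditioned on $E$. Let $S(X)\subseteq A(X)$ be the lexicographically first set of $n$ indices with $\delta$-separated codewords. Given $X$, draw $J,J'$ independently and uniformly from $S(X)$. Write $\pi_j=\mathbb P(J=j)$.

**Step 2: pruning.** Start with $\Omega$ equal to the unit ball and $B=\{j:\pi_j>0\}$. Suppose some $j\in B$ and $\|h\|\le1$ satisfy
$$\mathbb P\big(X\in\Omega,\ j\in S(X),\ |\langle X-c_j,h\rangle|>\omega\big)>\omega^2\pi_j.$$
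Then set $h_j=h$, delete $j$ from $B$, and delete the points of this event from $\Omega$. Repeat until no such pair exists, and set the remaining $h_j$ to zero.

By (2) and Markov's inequality, $\mathbb P(X\notin\Omega)\le\omega^2/8$. The deleted events are disjoint, so $\sum_{j\notin B}\pi_j\le1/8$. Thus
$$\mathbb P(X\in\Omega,\ J\in B,\ J'\in B)\ge\tfrac12.\tag{3}$$
Given $X$, each index of $S(X)$ is drawn with probability $1/n$. So the stopping condition yields, for all $j\in B$ and $\|h\|\le1$,
$$\mathbb P\big(X\in\Omega,\ |\langle X-c_j,h\rangle|>\omega\ \big|\ J=j\big)\le\omega^2/n.\tag{4}$$

**Step 3: reweighting.** Let $p=2/(1+\gamma)$. For $f\in\mathbb R^B$, put $F_j=f_j/\sqrt{\pi_j}$ on $B$ and $F_j=0$ elsewhere. Define the quadratic form
$$Q(f)=\mathbb E[\mathbf 1_\Omega(X)F_JF_{J'}].$$
Let $f$ maximize $Q$ subject to $\sum_j|f_j|^p=1$, with value $\lambda$. The coefficients of $Q$ are nonnegative, so we may take $f\ge0$. The vector $(\sqrt{\pi_j})_{j\in B}$ has squared $\ell_p$ norm at most $m^\gamma$. So (3) gives $\lambda\ge m^{-\gamma}/2$, and (1) gives $n\lambda\ge2$ and $\lambda\sqrt n\ge1$.

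Let $\widetilde{\mathbb P}$ have density $\mathbf 1_\Omega(X)F_JF_{J'}/\lambda$ with respect to $\mathbb P$. Under it, $J$ and $J'$ are still i.i.d. given $X$. Differentiating $\log Q(f)-\log\|f\|_{\ell_p}^2$ in $\log f_j$, for $f_j>0$, shows that
$$\tilde\pi_j:=\widetilde{\mathbb P}(J=j)=f_j^p.$$
Since $\mathbb EF_J^2=\sum_jf_j^2\le1$, we have
$$\widetilde{\mathbb P}(J=J')\le\frac1{n\lambda}\le\frac12.\tag{5}$$
For any $\|h_j\|\le1$, Cauchy–Schwarz and (4) give
$$\widetilde{\mathbb P}\big(|\langle X-c_J,h_J\rangle|>\omega\big)\le\frac1\lambda\big(\mathbb EF_{J'}^2\big)^{1/2}\Big(\frac{\omega^2}n\,\mathbb EF_J^2\Big)^{1/2}\le\omega.$$
As $\|X-c_J\|\le2$, it follows that
$$\widetilde{\mathbb E}|\langle X-c_J,h_J\rangle|\le3\omega.\tag{6}$$

**Step 4: few large eigenvalues.** Function norms are now taken under $\widetilde{\mathbb P}$. Define $\mathsf M\phi=\widetilde{\mathbb E}[\phi(J)\mid X]$. By maximality of $f$,
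$$\|\mathsf M\phi\|_2^2=Q(f\phi)/\lambda\le\Big(\sum_jf_j^p|\phi(j)|^p\Big)^{2/p}=\|\phi\|_p^2.$$
The dual exponent of $p$ is $2/(1-\gamma)$, and $\mathsf M$ is a contraction on $L^2$. So the Markov operator $\mathsf P=\mathsf M^*\mathsf M$ satisfies $\|\mathsf P\phi\|_{2/(1-\gamma)}\le\|\phi\|_2$.

For $s\ge2$, Jensen's inequality gives $|\mathsf P\phi|^{s/2}\le\mathsf P|\phi|^{s/2}$, and hence $\|\mathsf P\phi\|_{s/(1-\gamma)}\le\|\phi\|_s$. Iterating,
$$\|\mathsf P^t\phi\|_s\le\|\phi\|_2\qquad\text{for }s=2(1-\gamma)^{-t}.$$

Let $\phi_1,\phi_2,\dots$ be an orthonormal eigenbasis of $\mathsf P$, where exactly the first $k\ge1$ eigenvalues are at least $\tau^2$. On the span of $\phi_1,\dots,\phi_k$ we get $\|\phi\|_s\le\tau^{-2t}\|\phi\|_2$. Apply this to $\phi=\sum_{i\le k}\phi_i(j)\phi_i$. With $\kappa_j=\sum_{i\le k}\phi_i(j)^2$, it gives $\tilde\pi_j^{1/s}\kappa_j\le\tau^{-2t}\sqrt{\kappa_j}$. Therefore
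$$k=\sum_j\tilde\pi_j\kappa_j\le\tau^{-4t}\sum_j\tilde\pi_j^{1-2/s}\le\tau^{-4t}m^{2/s}.$$
By (1), $k\omega\le\tau$.

**Step 5: the point nearly determines the codeword.** Expand
$$\hat c_j:=\widetilde{\mathbb E}[X\mid J=j]=\sum_i\phi_i(j)v_i,\qquad v_i=\widetilde{\mathbb E}[X\,\mathsf M\phi_i].$$
The functions $\mathsf M\phi_i$ are orthogonal, with norm below $\tau$ for $i>k$. Bessel's inequality in each coordinate gives $\sum_{i>k}\|v_i\|^2\le\tau^2$. Let $\Pi$ be the orthogonal projection onto the span of $v_1,\dots,v_k$. Then $\widetilde{\mathbb E}\|(I-\Pi)\hat c_J\|\le\tau$.

Apply (6) with $h_j$ the unit vector along $\hat c_j-c_j$ to get $\widetilde{\mathbb E}\|\hat c_J-c_J\|\le3\omega$. Apply it to each vector of an orthonormal basis of the range of $\Pi$ to get $\widetilde{\mathbb E}\|\Pi(X-c_J)\|\le3k\omega$. Since
$$c_J-\Pi X=(I-\Pi)\hat c_J+(I-\Pi)(c_J-\hat c_J)-\Pi(X-c_J),$$
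we obtain $\widetilde{\mathbb E}\|c_J-\Pi X\|\le7\tau$. The same holds for $J'$, so $\widetilde{\mathbb E}\|c_J-c_{J'}\|\le14\tau$.

But (5) and the separation of $S(X)$ give $\widetilde{\mathbb E}\|c_J-c_{J'}\|\ge\delta/2=16\tau$. This is a contradiction. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 PROOF OF THEOREM 2(a)

Let $D'$ be $D$ with one sample redrawn from $T$. The map $\Phi_D$ is 2-Lipschitz and differs pointwise from $\Phi_{D'}$ by at most $2/K$. With $\zeta=2^{q+1}/K$, induction gives
$$\|\Phi_D^q(\theta)-\Phi_{D'}^q(\theta')\|\le2^q\|\theta-\theta'\|+\zeta.$$
Write $U'=\Phi_{D'}^q(\theta^*)$, $c=c(U)$ and $c'=c(U')$. Then $\|U-U'\|\le\zeta$. Exchanging the redrawn sample with the original one shows that
$$|\mathsf{Gap}(\mathcal C)|\le2^q\,\mathbb E\|c-c'\|+\zeta.$$

Let $g$ be an independent standard Gaussian on an $r$-dimensional subspace containing all $c_i-c_j$. Let $h=tg$ with $t\ge\zeta$. Since $c'$ is nearest to $U'$,
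$$\|U-c-h\|^2-\|U-c'-h\|^2\ge2\langle h,c-c'\rangle-2\zeta\|c-c'\|.$$
Consequently,
$$\min_j\|U-c_j-h\|^2\le\|U-c-h\|^2-2t\big(\langle g,c-c'\rangle-\|c-c'\|\big)_+.$$
Take expectations, using $\mathbb E(g_1-1)_+>1/14$ for a standard normal $g_1$. Then $\xi$-optimality gives $-\xi\le rt^2-\frac t7\mathbb E\|c-c'\|$. The choice $t=\max\{\zeta,\sqrt{\xi/r}\}$ yields $\mathbb E\|c-c'\|\le7r\zeta+14\sqrt{r\xi}$. ∎

### B.2 REDUCTION TO METRIC ENTROPY

**Lemma 1.** *Let $I$ be the index of $c(U)$, and let $A_T$ be a nonempty index set depending only on $T$. Then*
$$|\mathsf{Gap}(\mathcal C)|\lesssim\frac1{\sqrt K}\,\mathbb E\int_0^{2\alpha q}\sqrt{\log\mathcal N(A_T,\delta)}\,d\delta+\mathbb P(I\notin A_T)+\min\Big\{1,\frac{\log m}K\Big\}.$$

*Proof.* Fix $T$. Let $f=\mathcal L-\mathcal L_D$, which is 2-Lipschitz and 2-smooth. Let $\Psi(\theta)=\theta-\alpha\nabla\mathcal L(\theta)$, and put
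$$\Delta=\max_{j\le m,\ 0\le t\le q}\|\nabla f(\Psi^t(c_j))\|\le2.$$
Each of these norms has mean at most $K^{-1/2}$ and bounded differences $2/K$. McDiarmid's inequality and a union bound give $\mathbb E\Delta^2\lesssim\min\{1,\log m/K\}$.

By induction, $\|\Phi_D^q(c_j)-\Psi^q(c_j)\|\le2^q\Delta$. With $Y_j=f(\Psi^q(c_j))$, smoothness then gives $|f(\Phi_D^q(c_j))-Y_j|\lesssim\Delta^2$ for all $j$.

The $Y_j$ are centered and satisfy $|Y_i-Y_j|\lesssim1$. By Hoeffding's inequality, $Y_i-Y_j$ is sub-Gaussian with scale $O(\|c_i-c_j\|/\sqrt K)$. For a fixed $j_0\in A_T$,
$$|\mathbb EY_I|\le\mathbb E\max_{j\in A_T}|Y_j-Y_{j_0}|+O(\mathbb P(I\notin A_T)).$$
Bound the maximum by Dudley's entropy integral and average over $T$. ∎

Taking $A_T$ to be all indices, or a single index, proves the upper bound in Theorem 1.

### B.3 PROOF OF THEOREM 2(b)

For bounded $K$ the claim follows from Theorem 1, so assume $K$ is large. Let $\mu_T=\mathbb E[U\mid T]$. The Efron–Stein inequality gives $\mathbb E\|U-\mu_T\|^2\le K\zeta^2/2\lesssim1/K$. So the distortions of any codebook for $U$ and for $\mu_T$ differ by $O(K^{-1/2})$.

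Map the ball of radius $\alpha q$ around $\theta^*$ onto the unit ball by translation and scaling. Let $X$ be the image of $\mu_T$. Take $\sigma=C_1K^{-1/4}$ with $C_1=C_1(\alpha,q)$ large enough that:

- the image of $\mathcal C$ is $\sigma$-optimal for $X$;
- $\|U-\mu_T\|\le K^{-1/4}$ implies $I\in A(X)$.

With $A_T=A(X)$, Chebyshev's inequality gives $\mathbb P(I\notin A_T)\lesssim K^{-1/2}$.

For large $K$ we have $\sigma\le K^{-1/5}$, and so $m\le\sigma^{-5a}$. In the rescaled coordinates, Theorem 4 gives
$$\mathbb E\sqrt{\log\mathcal N(A_T,\delta)}\lesssim\sqrt{a\log(2a)\log(32/\delta)}+K^{-1/40}\sqrt{a\log K}.$$
The integral over $\delta\in(0,2]$ is $O(\sqrt{a\log(2a)})$.

It remains to bound the last term of Lemma 1. If $a\le\sqrt K$, then $\log m/K\le\sqrt{a/K}\,K^{-1/4}\log K\lesssim\sqrt{a/K}$. If $a>\sqrt K$, the term is at most $\sqrt{\log m/K}\le\sqrt{2a\log a/K}$. ∎

## C PROOFS OF THE LOWER BOUNDS

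### C.1 A FAMILY OF LOSSES

A sample consists of a vector $v$ with $\|v\|\le2$, orthonormal vectors $w_1,\dots,w_n$, and $\epsilon\in[-1,1]^n$. Only $\epsilon$ varies within a task. Write $W\theta=(\langle\theta,w_u\rangle)_{u\le n}$.

Fix a smooth odd function $\psi$ equal to $0$ on $[0,1/8]$ and to $1$ on $[3/8,\infty)$. Fix a smooth radial cutoff $\chi$ equal to $1$ for $\|\theta\|\le7$ and to $0$ for $\|\theta\|\ge8$. For $0\le\nu\le1/\sqrt n$, set
$$\ell(\theta,z)=-\frac1{\alpha q}\Big\langle\theta,\ v+\nu\sum_u\epsilon_uw_u\Big\rangle-\beta\chi(\theta)\sum_u\epsilon_u\psi(\langle\theta,w_u\rangle).\tag{7}$$

We have $|\psi(t)|=O(t^2)$, $|\psi'(t)|=O(|t|)$ and $|\psi''|=O(1)$. So the second term, its gradient and its Hessian are all $O(\beta)$, uniformly in $n$ and $d$. We take $\beta$ to be zero or a small absolute constant. Then $\ell$ is 1-smooth and $G$-Lipschitz for some $G=G(\alpha,q)$. Replacing $\ell$ by $G^{-2}\ell(G\theta,z)$ makes both constants one, scales all trajectories by $1/G$, and scales the gap by $G^{-2}$. We may therefore work with (7).

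Take $\theta^*=0$. Let $\bar\epsilon$ be the sample mean of $\epsilon$, and let $Z=\nu\sum_u\bar\epsilon_uw_u$. We use two facts.

- **(F1)** If $\beta=0$ or $\epsilon\equiv0$, then $U=v+Z$ and $\Phi_D^q(c)=c+U$.
- **(F2)** If $\nu\le1/16$ and $Wv=0$, then $U=v+Z$. Suppose also that $\|c\|\le3$ and $\|Wc-y\|\le1/16$ for some $y=\pm e_u/2$. Then $\Phi_D^q(c)=c+U$, and the second term of (7) equals $-2\beta\langle\epsilon,y\rangle$ there.

Both hold because the second term has zero gradient along the segments traversed.

We also use the standard estimate
$$\mathbb E\max_{u\le n}\bar\epsilon_u\gtrsim\min\{1,\sqrt{\log n/K}\}\qquad(n\ge2)\tag{8}$$
for independent uniform signs. By Jensen's inequality, it also holds for independent uniform variables on $[-1,1]$.

### C.2 LOWER BOUND IN THEOREM 1

Let $n=m$, $w_u=e_u$, $\nu=1/(16\sqrt m)$, $\beta>0$ and $c_u=e_u/2$. With probability $1/2$ the task is $T_0$, which has $v=0$ and $\epsilon$ uniform on $[-1,1]^m$. It is routed to $I=\arg\max_u\bar\epsilon_u$, which is uniformly distributed.

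With probability $1/(2m)$ the task is $T_u$, which has $\epsilon=0$ and $v=e_u-\mathbb E[Z\mid T_0,I=u]$. This task has zero gap and is routed to $c_u$.

The mean of cell $u$ is $e_u/2$, so the codebook is a Lloyd fixed point. By (F2), the gap of $T_0$ is
$$\beta\,\mathbb E\max_u\bar\epsilon_u+\frac1{\alpha q}\mathbb E\langle c_I+Z,Z\rangle\ge\beta\,\mathbb E\max_u\bar\epsilon_u.$$
Now apply (8). ∎

### C.3 PROOF OF THEOREM 3

**Construction.** For an integer $k\ge1$ chosen below, let $n=2^k-1$. Let $N\ge1$ be the largest power of two with $2nN^k\le m$, and put $\eta=m/N^{k+1}$.

Each task carries a uniformly random affine map $x:\mathbb F_2^k\to\mathbb F_2^{\log_2N}$. There are $N^{k+1}$ such maps. Using orthonormal vectors $e_{p,g}$, define
$$w_u(x)=2^{-k/2}\sum_{p\in\mathbb F_2^k}(-1)^{u\cdot p}e_{p,x(p)},\qquad u\in\mathbb F_2^k.$$
These vectors are orthonormal for fixed $x$. In (7) we use the $n$ vectors with $u\ne0$, and $v=w_0(x)-\mathbb Ew_0$. All coordinates of $\mathbb Ew_0$ are equal, so $W\mathbb Ew_0=0$ and $Wv=0$.

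In both cases below, $U=v+Z$. Each population risk is linear, and its gradient averages to zero over tasks. The one-step MAML objective $\mathbb E\,\mathcal L(\Phi_D(\theta))$ is thus constant, so $\theta^*=0$ minimizes it.

**An inequality for every optimal codebook.** Let $c=c(U)$ have index $I$. Codewords used by an optimal quantizer are means of their cells, so $\|c\|\le3$.

Given $I$, draw $x',x''$ from the conditional law of $x$, independently of each other and of everything else. Let $v',v''$ be the corresponding vectors and let $\hat v=\mathbb E[v\mid I]$. Given $I=i$, each map has probability at most $N^{-k-1}/\mathbb P(I=i)$. Summing over $i$ gives
$$\mathbb P(x'=x)\le\eta,\qquad\mathbb P(x''\in\mathcal S)\le2n\eta\tag{9}$$
for any set $\mathcal S$ of at most $2n$ maps determined by $(x,x')$.

Write $x\sim x'$ if the set where the two maps agree is an affine hyperplane. The quantity $\frac12\|v-v'\|^2$ is the fraction of points where they disagree. It is $0$ if $x=x'$, is $1/2$ if $x\sim x'$, and is at least $3/4$ otherwise. Hence
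$$\mathbb E\|v-\hat v\|^2=\tfrac12\mathbb E\|v-v'\|^2\ge\tfrac12+\tfrac14\mathbb P(x\not\sim x')-\eta.\tag{10}$$
Since $v\perp Z$, the distortion equals
$$\mathbb E\|v-\hat v\|^2+\mathbb E\|\hat v-c\|^2+\mathbb E\|Z\|^2-2\nu\,\mathbb E\langle\bar\epsilon,Wc\rangle.$$

Compare with the codebook of all vectors $\frac12(w_0(x)\pm w_u(x))-\mathbb Ew_0$ with $u\neq0$. Each is determined by an affine hyperplane and the restriction of $x$ to it, so there are at most $2nN^k\le m$ of them. Its distortion is at most $\frac12+\mathbb E\|Z\|^2-\nu M$, where $M=\mathbb E\max_u|\bar\epsilon_u|$. Optimality and (10) give
$$2\nu\,\mathbb E\langle\bar\epsilon,Wc\rangle\ \ge\ \nu M-\eta+\tfrac14\mathbb P(x\not\sim x')+\mathbb E\|\hat v-c\|^2.\tag{11}$$

**Case 1: the bound $\min\{m/K,1/\sqrt K\}$.** Take $k=1$, $\nu=1$ and $\beta=0$. Then $m<4N$, so $\eta\le16/m$.

Each task also carries an independent bias $s$, where $(1+s)/2\sim\mathrm{Beta}(b,b)$ and $b\ge1$. Its samples have $\epsilon\in\{\pm1\}$ with mean $s$. Conjugacy gives $\mathbb E[s\mid x,\bar\epsilon]=K\bar\epsilon/(K+2b)$. By (F1),
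$$\mathsf{Gap}=\frac{\mathbb E[(\bar\epsilon-s)\,W(c+U)]}{\alpha q}=\frac{2b}{\alpha q(K+2b)}\,\mathbb E\big[\bar\epsilon\,Wc+\bar\epsilon^2\big].$$
We have $\mathbb Es^2=1/(2b+1)$ and $\mathbb Es^4\le3(\mathbb Es^2)^2$. Jensen's and Hölder's inequalities then give $M\ge\mathbb E|s|\ge1/(3\sqrt b)$.

If $m\ge96$, take $\sqrt b=\min\{m/96,\sqrt K\}$. Then $\eta\le1/(6\sqrt b)$, and (11) gives $\mathbb E[\bar\epsilon\,Wc]\ge1/(12\sqrt b)$. So $\mathsf{Gap}\ge\sqrt b/(18\alpha qK)$.

If $m<96$, take $b=1$. Nearest-point maps are monotone, so $\langle c(v+Z)-c(v-Z),Z\rangle\ge0$. By symmetry of $\bar\epsilon$, this gives $\mathbb E[\bar\epsilon\,Wc]\ge0$. Since $\mathbb E\bar\epsilon^2\ge1/3$, we get $\mathsf{Gap}\gtrsim1/K$.

**Case 2: growth in $a$.** Let $k=\lfloor\min\{a/10,\log_2K\}\rfloor$. If $k$ is bounded, Case 1 suffices. So assume that $k$, and hence $K$, exceeds a large constant. Take $\nu=K^{-5}$, $\beta>0$ and $\epsilon$ uniform on $\{\pm1\}^n$.

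Here $n<K$ and $N\ge m^{1/k}/8\ge K^{10}/8$, so $\eta\le2^{2k+1}/N\le16K^{-8}$. The left side of (11) is at most $6\nu\sqrt n$. Therefore
$$\mathbb P(x\not\sim x')+\mathbb E\|\hat v-c\|^2\lesssim K^{-4}.\tag{12}$$

Put $y'=Wv'$ and $y''=Wv''$, where $W$ belongs to $x$. Both have norm at most one. If $x\sim x'$, then $x'-x$ vanishes on a hyperplane $H'$ and equals a constant $g'\ne0$ off it. In that case $y'=\pm e_u/2$, with the sign and $u$ determined by $H'$.

Suppose also that $x\sim x''$, with data $H''\ne H'$ and $g''$. Then $x'-x''$ equals $g'$ on $H''\setminus H'$ and $g''$ on $H'\setminus H''$. So $x'\sim x''$ forces $g''=g'$, which leaves at most $2n$ choices for $x''$. By (9) and (12),
$$\mathbb P(y'\ne y'')\le3\,\mathbb P(x\not\sim x')+2n\eta\lesssim K^{-4}.$$
Given $(x,I)$, the vectors $y',y''$ are i.i.d. with mean $W\hat v$. Thus $\mathbb E\|y'-W\hat v\|^2\lesssim K^{-4}$, and (12) gives $\mathbb E\|y'-Wc\|^2\lesssim K^{-4}$.

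It follows that (F2) applies with $y=y'$, except with probability $O(K^{-4})$. The second term of (7) is bounded and has population mean zero. The output has bounded norm, so the first term contributes $O(\nu\sqrt n)$ to the gap. Using $\|\bar\epsilon\|\le\sqrt K$, then (11) and (8),
$$\begin{aligned}\mathsf{Gap}&\ge2\beta\,\mathbb E\langle\bar\epsilon,y'\rangle-O(1/K)\\&\ge2\beta\,\mathbb E\langle\bar\epsilon,Wc\rangle-O(1/K)\\&\ge\beta(M-\eta/\nu)-O(1/K)\ \gtrsim\ \sqrt{k/K}.\qquad∎\end{aligned}$$

**Sharpness of Theorem 4.** Take $X=w_0(x)$, $m=2nN^k$ and $N>(2n)^{k+2}$. Inequality (10) holds for every partition into $m$ cells. So the codebook $\{\frac12(w_0\pm w_u)\}$ is $\sigma$-optimal for $\sigma=\eta=2n/N$, and $m\le\sigma^{-a}$ with $a=k+1$. Every value of $X$ has $2n=2^a-2$ exactly tied nearest codewords, at pairwise distances at least $1/\sqrt2$.
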